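# How Many Bits Are Sufficient to Learn Deep Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks can learn data separated by the neural tangent kernel at a width polylogarithmic in the sample size $n$ (Chen et al., 2021). This guarantee counts neurons but assumes real arithmetic. Binarized networks use one-bit weights at test time, yet their standard training algorithm keeps a high-precision copy of every weight. We prove that this copy can be removed. We study networks of any depth in which every weight, hidden activation and backpropagated signal is a single bit. They are trained by straight-through SGD with stochastic rounding, and nothing but the binary weights is stored between steps. On data with kernel margin $\gamma$, a network of depth $L$ and width $\mathrm{poly}(2^L/\gamma)\cdot\log n$ makes at most $20/\gamma^2$ mistakes, which is optimal up to a constant. It reaches zero training error, and a single pass gives test error $O(1/(\gamma^2n))$.

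## 1 Introduction

A central goal of deep learning theory is to determine how large a network must be for gradient methods to train it. The first results based on the neural tangent kernel (NTK) of Jacot et al. (2018) required a width polynomial in the sample size. Under a margin condition, Ji and Telgarsky (2020) reduced this to a polylogarithm for two layers, and Chen et al. (2021) did so for every depth. Li et al. (2025) later sharpened the dependence on depth and the rate for gradient descent.

Width is only one part of size, since each of these networks stores real numbers and changes them by tiny amounts. Even binarized networks (Courbariaux et al., 2015; Hubara et al., 2016) are trained by accumulating updates in high-precision *latent weights*, whose signs are used in the forward pass. Their gradients come from the straight-through estimator (STE) of Bengio et al. (2013), which ignores rounding in the backward pass.

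Guarantees for such training have been proved for two-layer models (Yin et al., 2019; Daliri et al., 2024; Jeong et al., 2025; Ying, 2026). For wide multilayer networks, Eilers et al. (2024) introduced a surrogate-gradient kernel, and two recent papers analyze rounded activations and weights (Eamaz, 2026; *Threshold Kernels*, 2026). To our knowledge, all learning guarantees in this line keep real-valued weights during training.

One can instead store only the bits and round each update at random (Gupta et al., 2015). The theory here has been discouraging. Li et al. (2017) obtained convergence only up to an error floor for convex losses, and argued that the method lacks the greedy phase that latent weights provide. The optimizer of Helwegen et al. (2019) drops latent weights but keeps a real-valued momentum for each weight. The closest positive result we know is that of Senn and Fusi (2005), for a single perceptron with stochastic binary synapses.

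We show that logarithmic width makes such training succeed in deep networks. Our starting point is an observation of Chen et al. (2021): for classification, the error in approximating a network by a linear model need not shrink with the target error. This leaves room for rounding. Our contributions are as follows.

- We prove that straight-through SGD with one-bit weights, activations and backward signals makes at most $20/\gamma^2$ mistakes, at any depth and in any order of presentation. All layers are trained, and the forward pass is deterministic.
- We deduce zero training error and sample complexity $O(1/(\gamma^2\epsilon))$ for test error $\epsilon$. Our margin condition follows from separability by the NTK of a ReLU network of any fixed depth.
- We prove that the discontinuous network follows a kernel method for polynomially many updates, except with probability exponentially small in the width. The proof uses the randomness of the weight flips to compare the run with a small family of Gaussian processes.

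**Table 1.** Online SGD on data with margin $\gamma$, at constant confidence.

| | Stored weights | Activations, backward signals | Width | Samples | Depth |
|---|---|---|---|---|---|
| Ji and Telgarsky (2020) | real | real | $\mathrm{poly}(1/\gamma)\,\mathrm{polylog}(1/\epsilon)$ | $\tilde O(\gamma^{-2}\epsilon^{-1})$ | 2 |
| Chen et al. (2021) | real | real | $\mathrm{poly}(L/\gamma)\,\mathrm{polylog}(1/\epsilon)$ | $\tilde O(L^2\gamma^{-2}\epsilon^{-1})$ | any |
| **This paper** | one bit | one bit | $\mathrm{poly}(2^L/\gamma)\log(1/\epsilon)$ | $O(\gamma^{-2}\epsilon^{-1})$ | any |

**Notation.** The width is $m$. We use the normalized quantities $\langle u,v\rangle=u^\top v/m$, $\|u\|=\langle u,u\rangle^{1/2}$ and $\|u\|_1=m^{-1}\sum_i|u_i|$. Unnormalized norms are written $|u|_p$. The functions $\operatorname{sgn}$, with $\operatorname{sgn}0=1$, and $\operatorname{clip}(u)=\max\{-1,\min\{1,u\}\}$ act entrywise, and $\odot$ is the entrywise product. The letters $c,C$ denote positive absolute constants. With $Z\sim N(0,1)$, put
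$$\mu(u)=\tfrac2\pi\arcsin u,\qquad \kappa=\sqrt{2/\pi}\;\mathbb P(|Z|\le1)=0.544\ldots$$

## 2 Preliminaries on learning binary networks

**Neural network function.** An input is a unit vector $x\in\mathbb R^d$. It is presented as a vector $h^0(x)\in[-1,1]^D$ such that
$$\langle h^0(x),h^0(x')\rangle=(1+x^\top x')/2 .$$
One can always take $m$ copies of $(x,1)/\sqrt2$. If $x\in\{\pm d^{-1/2}\}^d$ and $2d$ divides $m$, one can take $m/(2d)$ copies of $(\sqrt d\,x,\mathbf 1_d)$, which is a string of $m$ bits.

Let $L\ge2$. The weights are $B^1\in\{\pm1\}^{m\times D}$ and $B^2,\dots,B^L\in\{\pm1\}^{m\times m}$. The network computes
$$z^l=m^{-1/2}B^lh^{l-1},\qquad h^l=\operatorname{sgn}(z^l),\qquad f_B(x)=\langle\mathbf 1,z^L\rangle .$$
Thus the output is the average of the last layer.

**Loss function.** Labels lie in $\{\pm1\}$. We use the perceptron loss $\max\{0,-yf_B(x)\}$ and call $(x,y)$ a *mistake* if $yf_B(x)\le0$. The test error is $L_{\mathcal D}^{0-1}(B)=\mathbb P_{(x,y)\sim\mathcal D}(yf_B(x)\le0)$.

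**Algorithm.** Stochastic rounding to one bit is $Q(u)=\operatorname{sgn}(u+\xi)$, with a fresh $\xi$ uniform on $[-1,1]$ for each entry. Its mean is $\operatorname{clip}(u)$.

> **Algorithm 1: One-bit SGD with random initialization**
>
> **Input:** step sizes $\theta_1,\dots,\theta_L$.
>
> Initialize all weights as independent uniform signs. For each presented example $(x,y)$, run the forward pass. If it is a mistake:
>
> 1. Set $g^L=\mathbf 1$ and $g^{l-1}=Q\big(m^{-1/2}(B^l)^\top g^l\big)$ for $l=L,\dots,2$.
> 2. Set $B^l\leftarrow Q\big(B^l+2\theta_l m^{-1/2}\,y\,g^l(h^{l-1})^\top\big)$ for $l=1,\dots,L$.

Step 1 is backpropagation with the identity STE, rounded to one bit. Step 2 is a rounded SGD step. Equivalently, each weight is handled independently by the rule
$$\text{overwrite } B^l_{ij}\text{ by } y\,g^l_i\operatorname{sgn}(h^{l-1}_j)\quad\text{with probability }\theta_lm^{-1/2}|h^{l-1}_j| .\tag{2.1}$$
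Between examples the learner stores exactly $mD+(L-1)m^2$ bits.

## 3 Main theory

A set $S=\{(x_i,y_i)\}_{i=1}^n$ has *margin $\gamma$ for a kernel $k$* if
$$\sum_{i,j}\lambda_i\lambda_jy_iy_jk(x_i,x_j)\ge\gamma^2\quad\text{for every probability vector }\lambda .$$
By Cauchy–Schwarz, this holds whenever some $F$ in the unit ball of the reproducing kernel Hilbert space has $y_iF(x_i)\ge\gamma$ for all $i$.

**Assumption 3.1.** The set $S$ has $n\ge3$ examples with unit-norm inputs, and has margin $\gamma\in(0,1]$ for the kernel $k_*(x,x')=\mu\big((1+x^\top x')/2\big)$.

Section 4 derives this assumption from those used for ReLU networks.

### 3.1 Multi-pass stochastic gradient descent

**Theorem 3.2.** There is an absolute constant $C_0$ with the following property. Suppose that Assumption 3.1 holds, $\delta\in(0,1)$, and
$$0<\theta\le(2^{-L}\gamma)^{C_0},\qquad \theta_l=4^{-l}\theta,\qquad m\ge\theta^{-64}\log(n/\delta).\tag{3.1}$$
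Then with probability at least $1-\delta$, Algorithm 1 makes at most $20/\gamma^2$ mistakes on any sequence of examples from $S$. The sequence may be infinite, and each example may be chosen after seeing the current weights.

The mistake bound does not depend on the depth, and the width does not depend on the input dimension.

The bound is optimal up to a constant, even among learners with unlimited precision. On $N$ orthonormal inputs the Gram matrix of $k_*$ is at least $\frac23I$, so every labeling has squared margin at least $2/(3N)$. For random labels, every learner makes at least $N/2$ mistakes in expectation.

**Theorem 3.3.** Let $S\sim\mathcal D^n$ satisfy Assumption 3.1 almost surely. Assume (3.1) and $n>T:=\lfloor20/\gamma^2\rfloor+1$. Cycle through $S$ until a full pass has no mistake. With probability at least $1-2\delta$, this takes at most $T$ passes, and the final network has zero training error and
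$$L_{\mathcal D}^{0-1}(B)\le\frac{T\log n+\log(1/\delta)}{n-T}.$$

Thus stochastic rounding leaves no error floor in this setting, although the grid is as coarse as possible.

### 3.2 Online stochastic gradient descent

**Theorem 3.4.** Let $S\sim\mathcal D^n$ satisfy Assumption 3.1 almost surely, and assume (3.1). Make one pass through $S$, and let $B^{(i)}$ be the weights after $i$ examples. With probability at least $1-2\delta$,
$$\frac1n\sum_{i=0}^{n-1}L_{\mathcal D}^{0-1}(B^{(i)})\le\frac{40}{\gamma^2n}+\frac{2\log(1/\delta)}n .$$

This matches the rate in $n$ and $\gamma$ that Theorem 3.5 of Chen et al. (2021) gives for real-valued ReLU networks on separable data. The price of one-bit arithmetic in our bounds is paid in the width, which is a larger power of $1/\gamma$ and is exponential in $L$. We have not optimized the exponents.

## 4 Discussion on the margin condition

### 4.1 Data separability by neural tangent kernels

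**Proposition 4.1.** Let $k(x,x')=\sum_{j\ge0}b_j(x^\top x')^j$ with $0\le b_j\le b\,(j+1)^{-3/2}$. Margin $\gamma$ for $k$ implies margin $c\gamma/\sqrt b$ for $k_*$.

The assumption of Ji and Telgarsky (2020), which is Assumption 4.3 of Chen et al. (2021), gives margin $\gamma$ for the kernel $u(1+\mu(u))/4$, where $u=x^\top x'$. Here $b$ is an absolute constant, so Assumption 3.1 holds with margin $c\gamma$.

Chen and Xu (2021) proved that, on the sphere, the infinite-width NTK of a ReLU network of any fixed depth has nonnegative Taylor coefficients of order $O(j^{-3/2})$. Proposition 4.1 therefore applies to it, with $b$ depending on that depth. It also covers data fully separated by finite-width tangent features, provided that their kernel is entrywise within $\gamma^2/2$ of its limit.

### 4.2 Class-dependent data nondegeneration

**Proposition 4.2.** If inputs with different labels are at distance at least $r\in(0,2]$, then Assumption 3.1 holds with $\gamma^2\ge cr/(n\sqrt{\log n})$.

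So at any fixed depth, one-bit SGD fits every such data set with width and number of updates polynomial in $n/r$.

## 5 Proof sketch of the main theory

### 5.1 A key technical lemma

Draw in advance the random numbers to be used in the first update, the second update, and so on. For a fixed list $(x_t,y_t)_{t\le T}$, the *forced run* performs an update on every example of the list, whether or not it is a mistake. A subscript $t$ refers to the forward and backward pass of step $t$, so $B^l_1$ is the initialization. Define
$$\rho^l_{ts}=\langle h^l_t,h^l_s\rangle,\qquad K^l=\sum_{j=1}^l\theta_j\kappa^{\,l-j}\rho^{j-1}.$$

**Lemma 5.1.** There is an absolute constant $C_1$ with the following property. Let $0<\theta\le(LT)^{-C_1}$, $\theta_l\in[\theta^2,\theta]$ and $m\ge\theta^{-64}$. For every fixed list, with probability at least $1-e^{-\theta^7m}$, the forced run satisfies
$$\Big|f_t-\sum_{s<t}y_sK^L_{ts}\Big|\le\theta^{5/4},\qquad\big|\rho^l_{ts}-\mu(\rho^{l-1}_{ts})\big|\le\theta^{1/2}\tag{5.1}$$
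for all $s,t\le T$ and $1\le l<L$.

The recursion behind $K^l$ is of the kind found by Eilers et al. (2024). Lemma 5.1 cannot come from a Taylor expansion, since the network is piecewise constant. Heuristically, flipping a fraction $\theta$ of one layer flips a fraction $\sqrt\theta$ of the next, so the signal of size $\theta$ lies under much larger fluctuations. The weights are also not Gaussian, and they are reused in both directions at every step. The proof has four parts.

1. The overwritten positions form a pseudorandom pattern, so each update acts like its mean (Lemma C.1).
2. The latest flips keep most pre-activations away from zero. Hence the run can be reproduced from slightly noisy matrix–vector products and a short list of sign corrections, which we call *advice* (Lemma C.2). Each error is corrected before it can be amplified.
3. For fixed advice, the density of these noisy products is pointwise at most $e^{\theta^5m}$ times their density under Gaussian weights (Lemmas C.3 and C.4).
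4. With Gaussian weights, (5.1) fails with probability at most $e^{-c\theta^4m}$ (Lemma C.5). This pays for the comparison and for a union bound over all advice.

Part 3 combines Lindeberg's replacement method with the log-determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). It takes the place of universality theorems for message passing (Bayati et al., 2015; Chen and Lam, 2021), which concern continuous nonlinearities and a fixed number of steps. Part 4 uses the Gaussian conditioning of Bolthausen (2014) and Bayati and Montanari (2011), in an orthogonalized form close to that of Li and Wei (2022).

### 5.2 Proof sketch of Theorem 3.2

There are $n^T$ lists of length $T$, so Lemma 5.1 holds for all of them at a width proportional to $\log n$. If the algorithm made $T$ mistakes, it would coincide with the forced run on those examples. The argument of Novikoff (1962) then bounds $y^\top K^Ly$ above by a multiple of $T$ and below by a multiple of $\gamma^2T^2$. The step sizes make the lowest layers dominate $K^L$, so the learning passes through all the sign layers above them.

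## 6 Conclusion

We showed that deep networks can be trained with one bit per weight and no other state. For fixed depth and margin, logarithmic width suffices for an optimal mistake bound on data separated by the neural tangent kernel. Our results are limited to separable data, the perceptron loss, the identity STE and the kernel regime. Handling a constant rate of label noise would require control of arbitrarily many updates, which Lemma 5.1 does not provide.

## A Proof of Main Theorems

### A.1 Proof of Theorem 3.2

Let $T=\lfloor20/\gamma^2\rfloor+1$. For large $C_0$, condition (3.1) implies the hypotheses of Lemma 5.1, as well as
$$n^Te^{-\theta^7m}\le\delta,\qquad 2\theta^{1/4}\le\kappa^L,\qquad\theta^{1/2}\le\gamma^2/2 .$$
So with probability at least $1-\delta$, (5.1) holds for every list of $T$ examples from $S$.

On this event, suppose that the algorithm makes at least $T$ mistakes. It then agrees with the forced run on the first $T$ of them, and $y_tf_t\le0$ for all $t\le T$. With $w=\theta\kappa^L$ we have
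$$K^L=w\sum_{l=1}^L(4\kappa)^{-l}\rho^{l-1},\qquad 2<4\kappa<\sqrt5 .$$
In particular $K^L_{tt}\le w$, and (5.1) gives
$$y^\top K^Ly=\sum_tK^L_{tt}+2\sum_ty_t\sum_{s<t}y_sK^L_{ts}\le wT+2T\theta^{5/4}\le2wT .$$
Each $\rho^l$ is a Gram matrix. Keeping only $\rho^1$, and using (5.1) and Assumption 3.1, we get
$$y^\top K^Ly\ge\frac w5\,y^\top\rho^1y\ge\frac w5(\gamma^2-\theta^{1/2})T^2\ge\frac{w\gamma^2T^2}{10}.$$
Hence $T\le20/\gamma^2$, a contradiction. ∎

### A.2 Proof of Theorem 3.3

Apply Theorem 3.2 conditionally on $S$. With probability at least $1-\delta$, the algorithm stops after fewer than $T$ updates, hence within $T$ passes, with zero training error.

We now use sample compression (Littlestone and Warmuth, 1986). Condition on the randomness of the algorithm. There are at most $n^T$ lists of fewer than $T$ indices. For each list, the network produced by the forced run is independent of the unlisted examples, of which there are at least $n-T$. If its test error exceeds $\epsilon$, it is correct on all of them with probability at most $e^{-\epsilon(n-T)}$. A union bound finishes the proof. ∎

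### A.3 Proof of Theorem 3.4

Let $I_i$ indicate a mistake on example $i$, and let $e_i=L_{\mathcal D}^{0-1}(B^{(i-1)})$. Given the past,
$$\mathbb E e^{-I_i}=1-(1-e^{-1})e_i\le e^{-e_i/2}.$$
Thus $\mathbb E\exp(\sum_ie_i/2-\sum_iI_i)\le1$. By Markov's inequality, $\sum_ie_i\le2\sum_iI_i+2\log(1/\delta)$ with probability at least $1-\delta$. Theorem 3.2 bounds $\sum_iI_i$. ∎

## B Proof of Results in Section 4

We use the expansion $\mu(u)=\sum_{i\text{ odd}}a_iu^i$, where $ci^{-3/2}\le a_i\le Ci^{-3/2}$. Entrywise powers of Gram matrices are positive semidefinite.

### B.1 Proof of Proposition 4.1

The coefficient of $u^j$ in $\mu((1+u)/2)$ is $2\sum_{i\text{ odd}}a_i\pi_i$, where $\pi_i=\binom ij2^{-i-1}$. The numbers $\pi_i$ form a negative binomial distribution with mean $2j+1$, and $\sum_i(-1)^i\pi_i=\frac13(-\frac13)^j$.

So the odd indices have mass at least $1/3$. By Markov's inequality, the indices above $12j+6$ have mass at most $1/6$. The coefficient is therefore at least $c(j+1)^{-3/2}$, and $k_*-(c/b)k$ is positive semidefinite. ∎

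### B.2 Proof of Proposition 4.2

The numbers $\rho_{jj'}=(1+x_j^\top x_{j'})/2$ lie in $[0,1]$, and are at most $1-r^2/4$ when the labels differ. For $i\ge i_0=4r^{-2}\log(2n)$ and every probability vector $\lambda$,
$$\sum_{j,j'}\lambda_j\lambda_{j'}y_jy_{j'}\rho_{jj'}^{\,i}\ge|\lambda|_2^2-e^{-ir^2/4}\ge\frac1{2n}.$$
The smaller powers contribute nonnegative amounts, and the odd $i\ge i_0$ have $\sum a_i\ge ci_0^{-1/2}$. ∎

## C Proof of Technical Lemmas

This appendix proves Lemma 5.1. Fix the list, and set
$$\varepsilon=\theta^2,\qquad\tau=m^{-3/8},\qquad\nu=4LT\theta,\qquad H=2\sqrt{\log(1/\theta)} .$$
We take $C_1$ large enough that each fixed power of $CLTH$ arising below is at most $\theta^{-1/20}$. Factors polynomial in $L,T,m$ are absorbed into exponential probability bounds. A vector in $\mathbb R^m$ is *negligible* if at most $\varepsilon m$ of its entries exceed $\varepsilon$ in absolute value.

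### C.1 The overwritten entries

Let $M^l_s$ be the $0/1$ mask of the entries overwritten by (2.1) in step $s$. For $l\ge2$ its entries have mean $q_l=\theta_lm^{-1/2}$, whatever the state of the run. For $l=1$ their means depend only on the list. So all mask entries are independent of each other, of the initialization, and of the vectors $\xi^l_t$ used to round $g^l_t$.

Fix a layer, and write $g_s=g^l_s$ and $h_s=h^{l-1}_s$. Let $J_t$ indicate the entries not overwritten before step $t$. Let $M_{s,t}$ indicate those whose last overwrite before step $t$ was in step $s$. Then
$$B_t=B_1\odot J_t+\sum_{s<t}y_s\operatorname{diag}(g_s)\,M_{s,t}\operatorname{diag}(\operatorname{sgn}h_s).\tag{C.1}$$
Call an entry *touched* if $J_T$ vanishes there. This has probability at most $m^{-1/2}$. For $l\ge2$, define
$$A^l=m^{-1/2}B^l_1\odot J^l_T,\qquad R^l_t=m^{-1/2}B^l_t-A^l .$$

The *side information* $\mathcal I$ consists of the masks, the vectors $\xi^l_t$, the matrix $B^1_1$, and the initial values of the touched entries. By (C.1), $B^1_t$ and $R^l_t$ are functions of $\mathcal I$ and the earlier vectors $g_s,h_s$. Given $\mathcal I$, the untouched entries in layers $l\ge2$ are independent uniform signs. Put $G^1_t=m^{-1/2}B^1_1h^0_t$.

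**Lemma C.1.** There is an event $\mathcal E$, determined by $\mathcal I$ and of probability at least $1-e^{-c\theta^6m}$, on which the following hold for all $t$. They hold whichever sign vectors are substituted in (C.1) for the backward signals and hidden activations.

(a) For $l\ge2$, each row and column has at most $\Delta=\theta^6m/\log m$ touched entries.

(b) For $l\ge2$, let $E=R^l_t-\theta_lm^{-1}\sum_{s<t}y_sg_sh_s^\top$. Then $\|Ev\|_1$ and $\|E^\top v\|_1$ are at most $\varepsilon^2/2$ for every sign vector $v$.

(c) The vector $m^{-1/2}B^1_th^0_t-G^1_t-\theta_1\sum_{s<t}y_s\rho^0_{ts}g^1_s$ is negligible.

*Proof.* (a) A given row or column fails with probability at most $(e\sqrt m/\Delta)^\Delta\le m^{-\Delta/4}=e^{-\theta^6m/4}$.

(b) Let $|X|_\square$ be the maximum of $u^\top Xv$ over sign vectors $u,v$. Suppose that $X$ has independent centered entries, bounded by $1$ and of variance at most $m^{-1/2}$. Bernstein's inequality and a union bound over $4^m$ pairs give $|X|_\square\le Cm^{5/4}$ with probability at least $1-e^{-m}$.

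Apply this to $B_1\odot(J_t-J_T)$ and to each $M_{s,t}-\mathbb EM_{s,t}$. The entries of $\mathbb EM_{s,t}$ differ from $q_l$ by at most $Tq_l^2\le1/m$. Multiplication by diagonal sign matrices preserves $|\cdot|_\square$. Hence (C.1) gives $|E|_\square\le CTm^{3/4}$, and both norms are at most $CTm^{-1/4}$.

(c) Write $a_t=m^{-1/2}h^0_t$, a Euclidean unit vector. Entry $i$ is bounded in absolute value by
$$Y_i=\Big|\sum_j(1-J_{t,ij})B_{1,ij}a_{tj}\Big|+\sum_{s<t}\Big|\sum_jM_{s,t,ij}\operatorname{sgn}(a_{sj})a_{tj}-\theta_1\rho^0_{ts}\Big| .$$
Each expression inside an absolute value has variance at most $m^{-1/2}$ and mean at most $m^{-1/2}$ in modulus. So $\mathbb EY_i\le2Tm^{-1/4}\le\varepsilon^2/2$, and $\mathbb P(Y_i>\varepsilon)\le\varepsilon/2$. The $Y_i$ are independent, and Chernoff's bound applies. ∎

### C.2 Reproducing the run from noisy products

An *advice* specifies, for each $t\le T$ and $1\le l<L$, two subsets of $\{1,\dots,m\}$ of size at most $\theta^6m$. The number of possible advices is at most
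$$\exp\big(2LT\theta^6m\log(e/\theta^6)\big)\le e^{\theta^5m}.\tag{C.2}$$

Given $\mathcal I$, an advice and matrices $A^2,\dots,A^L$, the *advised run* proceeds in the same order as the forced run. It computes $\hat z^1_t=m^{-1/2}B^1_th^0_t$ and, for $l\ge2$,
$$\hat z^l_t=\big[A^lh^{l-1}_t+\tau\zeta\big]+R^l_th^{l-1}_t,\qquad\hat p^{\,l-1}_t=\big[(A^l)^\top g^l_t+\tau\zeta\big]+(R^l_t)^\top g^l_t .\tag{C.3}$$
Each $\zeta$ is a fresh $N(0,I_m)$ vector, and $B^1_t,R^l_t$ are formed from the run's own earlier vectors. For $l<L$, the run sets $h^l_t=\operatorname{sgn}(\hat z^l_t)$ and $g^l_t=\operatorname{sgn}(\hat p^{\,l}_t+\xi^l_t)$, and then reverses these signs on the two advised sets. As before $g^L_t=\mathbf 1$, and the output is $\hat f_t=\langle\mathbf 1,\hat z^L_t\rangle$. The bracketed vectors in (C.3) form the *transcript*.

**Lemma C.2.** With probability at least $1-e^{-c\theta^6m}$, some advised run has the same vectors $h^l_t,g^l_t$ as the forced run for all $l<L$, and has $|\hat f_t-f_t|\le\tau$ for all $t$.

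*Proof.* We show that adding the corresponding $\tau\zeta$ to any one pre-activation or backward vector of the forced run changes at most $\theta^6m$ of the resulting signs. Taking those positions as the advice makes the runs agree, by induction along the computation. The outputs then differ by $\tau\langle\mathbf 1,\zeta\rangle$, which exceeds $\tau$ in modulus with probability at most $2e^{-m/2}$.

For a backward vector, the fresh uniform variables $\xi^l_t$ make the sign changes conditionally independent, each with probability at most $\tau$.

Next consider $z^l_t$ with $l\ge2$ and $t\ge2$. Condition on $B^l_{t-1}$, $g^l_{t-1}$, $h^{l-1}_{t-1}$ and $h^{l-1}_t$. These are jointly independent of the mask $M=M^l_{t-1}$. Then
$$\sqrt m\,z^l_{t,i}=\text{constant}+\sum_{j\in D_i}\pm2M_{ij},$$
where $D_i$ is the set of positions in row $i$ that an overwrite would change. Its size is
$$|D_i|=\tfrac12\big(m-y_{t-1}g^l_{t-1,i}\sqrt m\,z^l_{t-1,i}\big).$$

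Call row $i$ *regular* if $|z^l_{t-1,i}|\le\sqrt m/2$. In a regular row, at least $m/8$ of the coefficients have the same sign. A binomial variable of variance $\sigma^2$ has point masses at most $C/\sigma$. So the integer $\sqrt m\,z^l_{t,i}$ has point masses at most $C(mq_l)^{-1/2}\le Cm^{-1/4}/\theta$. Its sign changes with probability at most
$$\mathbb P\big(|z^l_{t,i}|\le\tau|\zeta_i|\big)\le C(1+\tau\sqrt m)\,m^{-1/4}/\theta\le\theta^6/4,$$
independently across rows. For $t=1$ the same bound holds in every row, because $B^l_1$ is independent of $h^{l-1}_1$. In all these cases, Chernoff's bound limits the number of changes to $\theta^6m/2$, except with probability $e^{-c\theta^6m}$.

It remains to count the irregular rows. Hoeffding's inequality and a union bound give $|A^l|_\square\le3m$ with probability at least $1-e^{-m}$. Together with Lemma C.1(b), this gives $\|z^l_{t-1}\|_1\le4$. So at most $8\sqrt m\le\theta^6m/2$ rows are irregular. ∎

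### C.3 Comparison with Gaussian weights

**Lemma C.3.** Let $(v_e)$ be a finite family in $\mathbb R^k$ with $|v_e|_2\le\beta$, where $\beta$ is at most a small absolute constant. Let $\mathcal T$ be a set of indices, and put
$$\Sigma=\sum_ev_ev_e^\top,\qquad\lambda=\sum_{e\in\mathcal T}v_e^\top(I+\Sigma)^{-1}v_e .$$
Let $b_e$ be independent uniform signs, independent of $\zeta\sim N(0,I_k)$. Then the density of $\zeta+\sum_{e\notin\mathcal T}b_ev_e$ is everywhere at most
$$\exp\Big((C\beta^2k+\lambda)\big(1+\log(1+\|\Sigma\|_{\rm op})\big)\Big)$$
times the density of $N(0,I+\Sigma)$.

*Proof.* We start in one dimension. For $a\le\beta$ and a uniform sign $b$, the ratio of the densities of $Z+ab$ and $N(0,1+a^2)$ at $x$ is
$$\sqrt{1+a^2}\,e^{-a^2/2}\,\cosh(s)\,e^{-s^2/(2+2a^2)},\qquad s=ax .$$
We have $\log\cosh s\le s^2/2-c\min\{s^2,s^4\}$. So the logarithm of the ratio is at most $a^2s^2/2-c\min\{s^2,s^4\}\le Ca^4$, for every $x$.

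Enumerate the vectors with indices outside $\mathcal T$ as $v_1,v_2,\dots$. Let $\Gamma_j=I+\sum_{i\le j}v_iv_i^\top$, let $\Gamma$ be the last of these matrices, and put $a_j^2=v_j^\top\Gamma_{j-1}^{-1}v_j\le\beta^2$. After whitening, the one-dimensional bound shows that $N(0,\Gamma_{j-1})$ convolved with the law of $b_jv_j$ is at most $e^{Ca_j^4}N(0,\Gamma_j)$.

Convolution preserves pointwise inequalities. Our density is therefore at most $\exp(C\beta^2\sum_ja_j^2)$ times that of $N(0,\Gamma)$. Moreover,
$$\sum_ja_j^2\le2\sum_j\log(1+a_j^2)=2\log\det\Gamma\le2k\log(1+\|\Sigma\|_{\rm op}).$$

Finally, $\Gamma\preceq I+\Sigma$. So the density ratio of $N(0,\Gamma)$ to $N(0,I+\Sigma)$ is at most $\det(I-X)^{-1/2}$, where
$$I-X=(I+\Sigma)^{-1/2}\,\Gamma\,(I+\Sigma)^{-1/2}.$$
Here $\operatorname{tr}X=\lambda$, and each eigenvalue $p$ of $X$ satisfies $p\ge0$ and $1-p\ge(1+\|\Sigma\|_{\rm op})^{-1}$. The inequality $-\log(1-p)\le p\,(1-\log(1-p))$ finishes the proof. ∎

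The *Gaussian run* is the advised run in which all entries of $A^2,\dots,A^L$, touched or not, are replaced by independent $N(0,1/m)$ variables, independent of $\mathcal I$. The rules for forming $B^1_t$ and $R^l_t$ from $\mathcal I$ are unchanged.

**Lemma C.4.** Fix an advice and a value of $\mathcal I$ in $\mathcal E$. The transcript density of the advised run is everywhere at most $e^{\theta^5m}$ times that of the Gaussian run.

*Proof.* Fix a value $o$ of the transcript divided by $\tau$. This value determines all the vectors $h^l_t$ and $g^l_t$. Let $b_e$ denote the entries of the matrices $\sqrt mA^l$. By the chain rule, the conditional density at $o$ given $(b_e)$ is the standard Gaussian density at $o-\sum_eb_ev_e$. Here each $v_e$ is determined by $o$ and has $2T$ nonzero coordinates, all equal to $\pm1/(\tau\sqrt m)$.

Averaging over $(b_e)$ gives the two densities of Lemma C.3 at the point $o$, with $\mathcal T$ the set of touched entries. The parameters satisfy
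$$k\le2LTm,\qquad\beta^2=2Tm^{-1/4},\qquad\|\Sigma\|_{\rm op}\le Lm^2 .$$

To bound $\lambda$, let $V$ have columns $v_e$. Then $V^\top(I+VV^\top)^{-1}V$ is dominated by the orthogonal projection onto the row space of $V$. In layer $l$ this projection is
$$X\mapsto X-(I-\Pi_g)X(I-\Pi_h),$$
where $\Pi_g$ and $\Pi_h$ project onto the spans of the $g^l_t$ and of the $h^{l-1}_t$. Its diagonal entry at $(i,j)$ is at most $(\Pi_g)_{ii}+(\Pi_h)_{jj}$. Both projections have trace at most $T$, so Lemma C.1(a) gives $\lambda\le2LT\Delta$.

The exponent in Lemma C.3 is thus at most $C(LT^2m^{3/4}+LT\Delta)\log m\le\theta^5m$. ∎

### C.4 The Gaussian run

**Lemma C.5.** Fix an advice. Outside an event of probability $e^{-c\theta^4m}$, whenever $\mathcal E$ holds the Gaussian run satisfies
$$\Big|\hat f_t-\sum_{s<t}y_sK^L_{ts}\Big|\le\tfrac12\theta^{5/4},\qquad|\rho^l_{ts}-\mu(\rho^{l-1}_{ts})|\le\theta^{1/2}\tag{C.4}$$
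for all $s,t\le T$ and $1\le l<L$.

*Proof.* **Step 1: Gaussian conditioning.** Fix $l\ge2$, and write $A=A^l$, $h_t=h^{l-1}_t$ and $g_t=g^l_t$. Apply Gram–Schmidt to these vectors as they arrive, using $\langle\cdot,\cdot\rangle$. If a vector lies in the current span, append a new orthogonal unit vector by a fixed rule. This gives orthonormal sequences $(u_k)$ and $(v_k)$ with
$$h_t=\sum_{k\le t}\alpha_{tk}u_k,\qquad g_t=\sum_{k\le t}\beta_{tk}v_k,\qquad|\alpha_t|_2=|\beta_t|_2=1 .$$
Set $\alpha_{tk}=\beta_{tk}=0$ for $k>t$. Let $U_t$ and $V_t$ be the spans of the first $t$ vectors of the two sequences.

Reveal $Au_1,A^\top v_1,Au_2,\dots$ in the order of the run. Each direction depends on $A$ only through what has already been revealed. So, conditionally, the block of $A$ between the orthogonal complements of the revealed directions remains Gaussian. In particular, the component of $Au_t$ in $V_{t-1}^\perp$ is a standard Gaussian vector of that subspace. Add an independent standard Gaussian vector of $V_{t-1}$, and call the sum $\phi_t$. Complete the component of $A^\top v_t$ in $U_t^\perp$ in the same way, and call the result $\chi_t$.

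Each of these vectors is $N(0,I_m)$ given $\mathcal I$ and the past. Hence they are independent over all times and layers, and independent of $\mathcal I$. By construction,
$$Au_t-\phi_t\in V_{t-1},\qquad A^\top v_t-\chi_t\in U_t .\tag{C.5}$$
Put $G_t=\sum_k\alpha_{tk}\phi_k$ and $P_t=\sum_k\beta_{tk}\chi_k$. When layer labels are needed, $\phi,v,G$ carry the label $l$, and $\chi,u,P$ carry the label $l-1$. In the first layer, set $\phi^1_t=G^1_t$.

**Step 2: The good event.** For $1\le l<L$, attach to neuron $i$ the point
$$(\phi^l_{k,i},\chi^l_{k,i},\xi^l_{k,i})_{k\le T}\in\mathbb R^{3T}.$$
These $m$ points are i.i.d., and the three blocks $\phi,\chi,\xi$ are independent. Write $\mathbb E_0$ for expectation over a fresh such point, with all coefficients held fixed. The following hold with probability at least $1-e^{-c\varepsilon^2m}$.

- **(G1)** For each $A^l$, we have $|\langle\phi_t,v_k\rangle|\le\varepsilon$ for $k<t$, $|\langle\chi_t,u_k\rangle|\le\varepsilon$ for $k\le t$, and $|\langle\phi_t,\phi_k\rangle-\mathbb 1\{t=k\}|\le\varepsilon$. Also $|\langle\phi^L_t,\mathbf 1\rangle|\le\varepsilon$, and every noise vector has $\|\zeta\|\le2$.
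- **(G2)** Each Gaussian vector $a$ among the $\phi$'s and $\chi$'s has $\|(|a|-H)_+\|_1\le2\varepsilon$.
- **(G3)** In each layer, every subset of $\mathbb R^{3T}$ decided by a circuit of at most $T+10$ linear threshold gates has empirical frequency within $\varepsilon$ of its probability.
- **(G4)** For $2\le l<L$ and $k\le t$, we have $|\langle\phi^l_k,\operatorname{sgn}(\hat p^{\,l}_t+\xi^l_t)-\operatorname{clip}(\hat p^{\,l}_t)\rangle|\le\varepsilon\|\phi^l_k\|$.

Indeed, (G1) follows from Gaussian and chi-square tails. (G2) follows from Gaussian concentration and $\mathbb E(|Z|-H)_+\le\varepsilon$. (G4) is Hoeffding's inequality over the fresh vector $\xi^l_t$.

For (G3), threshold networks with $w$ weights have VC dimension $O(w\log w)$ (Baum and Haussler, 1989), which here is $O(T^3)$. A class of VC dimension $V$ has uniform deviation at most $C\sqrt{V/m}+u$ with probability at least $1-e^{-2mu^2}$. Since (G3) is uniform, we may apply it to circuits whose coefficients depend on the run.

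From now on, assume $\mathcal E$ and (G1)–(G4). Let $a$ be as in (G2), let $|r|_\infty\le2$, and let $F$ be a $\pm1$-valued circuit with at most $T+1$ gates. Then
$$|\langle a,r\rangle|\le H\|r\|_1+4\varepsilon,\qquad|\langle a,F\rangle-\mathbb E_0[aF]|\le CH\varepsilon .\tag{C.6}$$
The first bound is immediate from (G2). For the second, truncate $a$ at $\pm H$ and integrate (G3) over the sets $\{aF>u\}$ and $\{aF<-u\}$, for $0\le u\le H$.

Next, (C.5) gives $Ah_t-G_t\in V_{t-1}$. It also gives $\langle Au_j,v_k\rangle=\langle u_j,\chi_k\rangle$ for $j>k$. So for $k<t$,
$$\langle Ah_t-G_t,v_k\rangle=\langle h_t,\chi_k\rangle-\sum_{j\le k}\alpha_{tj}\langle u_j,\chi_k\rangle-\sum_{j>k}\alpha_{tj}\langle\phi_j,v_k\rangle .$$
Similarly $A^\top g_t-P_t\in U_t$, and for $k\le t$,
$$\langle A^\top g_t-P_t,u_k\rangle=\langle g_t,\phi_k\rangle-\sum_{j<k}\beta_{tj}\langle v_j,\phi_k\rangle-\sum_{j\ge k}\beta_{tj}\langle\chi_j,u_k\rangle .$$
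By (G1),
$$Ah_t=G_t+\sum_{k<t}\big(\langle h_t,\chi_k\rangle+O(\sqrt T\varepsilon)\big)v_k,\qquad A^\top g_t=P_t+\sum_{k\le t}\big(\langle g_t,\phi_k\rangle+O(\sqrt T\varepsilon)\big)u_k .\tag{C.7}$$
Finally, (C.3) and Lemma C.1(b) give
$$\hat z^l_t=Ah_t+\theta_l\sum_{s<t}y_s\rho^{l-1}_{ts}g_s+e,\qquad\hat p^{\,l-1}_t=A^\top g_t+\theta_l\sum_{s<t}y_s\langle g_s,g_t\rangle h_s+e',\tag{C.8}$$
where $\|e\|_1,\|e'\|_1\le\varepsilon^2$. In particular, $e$ and $e'$ are negligible.

**Step 3: The backward pass.** Define $w^l_t$ by $\hat p^{\,l}_t=P^l_t+w^l_t+e'$. We claim that
$$\|w^l_t\|\le\nu\qquad(1\le l<L).\tag{C.9}$$
By (C.7) and (C.8),
$$\|w^{l-1}_t\|\le T\theta+CT\varepsilon+\Big(\sum_{k\le t}\langle g^l_t,\phi^l_k\rangle^2\Big)^{1/2}.$$
For $l=L$, the last term is at most $\sqrt T\varepsilon$. For $2\le l<L$, replace $g^l_t$ in turn by
$$\operatorname{sgn}(\hat p^{\,l}_t+\xi^l_t),\qquad\operatorname{clip}(\hat p^{\,l}_t),\qquad\operatorname{clip}(P^l_t+w^l_t).$$
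By (C.6) and (G4), each replacement changes the inner product with $\phi^l_k$ by $O(H\varepsilon)$.

Since $\operatorname{clip}(P)=\frac12\int_{-1}^1\operatorname{sgn}(P+u)\,du$, and $\phi$ is centered and independent of $\chi$, (C.6) also gives $\langle\phi^l_k,\operatorname{clip}(P^l_t)\rangle=O(H\varepsilon)$. The remaining vector $\operatorname{clip}(P^l_t+w^l_t)-\operatorname{clip}(P^l_t)$ has norm at most $\|w^l_t\|$, and the Gram matrix of the $\phi^l_k$ has operator norm at most $1+T\varepsilon$. Therefore, with $w^L_t=0$,
$$\|w^{l-1}_t\|\le(1+T\varepsilon)\|w^l_t\|+2T\theta .$$
This proves (C.9).

Fix a layer $l<L$, and put $\bar g_s=\operatorname{sgn}(P_s+\xi_s)$. By (C.9), at most a fraction $\nu^{4/3}$ of the neurons have $|w_{s,i}|>\nu^{1/3}$. Adding the advised neurons and those with $|e'_i|>\varepsilon$, we find that outside a fraction $2\nu^{4/3}$ of the neurons,
$$g_{s,i}\ne\bar g_{s,i}\quad\text{implies}\quad|P_{s,i}+\xi_{s,i}|\le2\nu^{1/3}.\tag{C.10}$$
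By (G3), it follows that $\|g_s-\bar g_s\|_1\le C\nu^{1/3}$.

Under $\mathbb E_0$, the $\bar g_s$ are independent given $\chi$, with means $\operatorname{clip}(P_s)$. Their second-moment matrix is thus at least $(1-\mathbb E\operatorname{clip}(Z)^2)I\succeq0.48\,I$. It differs from the Gram matrix of the $g_s$ by $O(\nu^{1/3})$ in each entry. Hence
$$\Big\|\sum_sb_sg^l_s\Big\|\ge\tfrac12|b|_2\qquad\text{for all }b\in\mathbb R^T\text{ and }l<L .\tag{C.11}$$
In particular, $g^l_1,\dots,g^l_{t-1}$ span $V^l_{t-1}$ when $2\le l<L$.

**Step 4: The forward pass.** Fix $t$. We show by induction on $l<L$ that, for some coefficients $c^l_s$ and a negligible vector $e$,
$$\hat z^l_t=G^l_t+\sum_{s<t}c^l_sg^l_s+e,\qquad\sum_{s<t}|c^l_s-y_sK^l_{ts}|\le C_2\,lHT^2\nu^{4/3},\tag{C.12}$$
where $C_2$ is an absolute constant. The last bound is at most $\theta^{5/4}/4$, so (C.12) implies $|c^l|_1\le\nu$. The case $l=1$ is Lemma C.1(c).

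Assume (C.12) for $l$, and drop that label. Under $\mathbb E_0$, the variable $G_t$ is independent of $(\chi,\xi)$. It is standard Gaussian if $l\ge2$. If $l=1$, its distribution function is within $m^{-1/2}$ of the Gaussian one, by the Berry–Esseen theorem. Define
$$\bar h=\operatorname{sgn}\Big(G_t+\sum_{s<t}c_s\bar g_s\Big).$$
Discard the advised neurons, those with $|e_i|>\varepsilon$, and the exceptions in (C.10) for all $s<t$. They make up a fraction $O(T\nu^{4/3})$. At any other neuron, $h_t\ne\bar h$ requires one of two things:

- $|G_t+\sum_sc_s\bar g_s|\le\varepsilon$, which has probability $O(\varepsilon)$;
- $|G_t|\le2\nu$ and $|P_s+\xi_s|\le2\nu^{1/3}$ for some $s<t$, which has probability $O(\nu^{4/3})$ for each $s$.

So (G3) gives $\|h_t-\bar h\|_1\le CT\nu^{4/3}$.

For $|u|\le\nu$, we have $\mathbb E_0\operatorname{sgn}(G_t+u)=\sqrt{2/\pi}\,u+O(\nu^3+m^{-1/2})$. Gaussian integration by parts gives
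$$\mathbb E_0[\chi_k\bar g_s]=\mathbb E_0[\chi_k\operatorname{clip}(P_s)]=\beta_{sk}\,\mathbb P(|Z|\le1),$$
where $\beta_{sk}=\langle g^{l+1}_s,v^{l+1}_k\rangle$. Combining these facts with (C.6), we obtain
$$\langle h^l_t,\chi^l_k\rangle=\kappa\sum_{s<t}c^l_s\beta_{sk}+O(HT\nu^{4/3}).$$
Insert this into (C.7) and (C.8) for layer $l+1$. Since $\sum_{k<t}\beta_{sk}v^{l+1}_k=g^{l+1}_s$ for $s<t$,
$$\hat z^{l+1}_t=G^{l+1}_t+\sum_{s<t}\big(\theta_{l+1}y_s\rho^l_{ts}+\kappa c^l_s\big)g^{l+1}_s+r+e,\tag{C.13}$$
where $r\in V^{l+1}_{t-1}$, $\|r\|\le CHT^{3/2}\nu^{4/3}$ and $\|e\|_1\le\varepsilon^2$. This constant $C$ does not depend on $C_2$, because we used only $|c^l|_1\le\nu$.

If $l+1<L$, then (C.11) lets us write $r=\sum_{s<t}b_sg^{l+1}_s$ with $|b|_1\le2\sqrt T\|r\|$. Absorb $b$ into the coefficients. Since $K^{l+1}=\theta_{l+1}\rho^l+\kappa K^l$ and $\kappa<1$, this proves (C.12) for $l+1$.

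If $l+1=L$, take the inner product of (C.13) with $\mathbf 1$. We have $g^L_s=\mathbf 1$ and $|\langle\mathbf 1,G^L_t\rangle|\le\sqrt T\varepsilon$, so the first bound in (C.4) follows.

**Step 5: The Gram matrices.** By (C.12) and (G3), $\|h^l_t-\operatorname{sgn}G^l_t\|_1\le C\nu$. Hence
$$\rho^l_{ts}=\mathbb E_0\big[\operatorname{sgn}G^l_t\operatorname{sgn}G^l_s\big]+O(\nu).$$
For $l\ge2$, the pair $(G^l_t,G^l_s)$ is Gaussian with unit variances and correlation $\alpha_t^\top\alpha_s=\rho^{l-1}_{ts}$. The expectation is then $\mu(\rho^{l-1}_{ts})$.

For $l=1$, replace $\operatorname{sgn}$ by a smooth function that agrees with it outside $[-\varepsilon,\varepsilon]$ and has $j$-th derivative $O(\varepsilon^{-j})$ for $j\le3$. This costs $O(\varepsilon)$. Now replace the signs in a row of $B^1_1$ by Gaussians, one at a time. Their coefficients have unit sum of squares and are bounded by $m^{-1/2}$, so Taylor's theorem bounds the total cost by $O(m^{-1/2}\varepsilon^{-3})$. The expectation is therefore $\mu(\rho^0_{ts})+O(\varepsilon)$. This proves the second bound in (C.4). ∎

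### C.5 Proof of Lemma 5.1

For a fixed advice, the failure of (C.4) is an event determined by $\mathcal I$ and the transcript. By Lemmas C.4 and C.5, the probability that $\mathcal E$ holds and the advised run violates (C.4) is at most $e^{\theta^5m-c\theta^4m}$.

Take a union bound over the advices using (C.2), and add the failure probabilities of Lemmas C.1 and C.2. The total is at most
$$e^{2\theta^5m-c\theta^4m}+2e^{-c\theta^6m}\le e^{-\theta^7m}.$$
Outside this event, every advised run satisfies (C.4). One of them has the same Gram matrices as the forced run, and its outputs are within $\tau\le\theta^{5/4}/2$ of those of the forced run. This proves (5.1). ∎
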